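# One Estimator for Every Target: The Price of Unknown Distribution Shift in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax estimators for regression under distribution shift are built for one known target. We determine how much is lost when the target is unknown. For every design of rank $n$ and every compact convex parameter set, least squares over the set dilated by $2n^{1/3}$ is within a factor $O(n^{2/3})$ of the minimax risk for all targets at once, and in fact for all seminorm losses. This factor is optimal up to a constant. The exponent remains optimal for squared prediction error with Gaussian targets, where $n_U\ge1$ unlabeled target samples cannot reduce the factor below $(n/n_U)^{2/3}n^{-o(1)}$. For $\ell_p$ balls with $1\le p\le2$, the sharp exponent over all seminorms is $2/(2+p)$. For the Euclidean ball and squared error, we find the optimal factor for each individual design.

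## 1 Introduction

A predictive model is usually trained once and then used on many populations. The labels come from a *source domain*, and the *target domains* may not be identified until training has ended. Accuracy on the source says little about accuracy after such a shift, because the regularization that suits one input distribution can be wrong for another.

When the target is known, linear regression is well understood. Lei, Hu and Lee (2021) compute the best linear estimator over a Euclidean ball by a convex program that takes the target second-moment matrix as input. They argue that regularization should depend on the target, and they give an example in which ridge regression loses a factor $d^{1/4}$. This raises a basic question: *how much can knowledge of the target be worth, against the best estimator that lacks it?*

In this work we answer the question for arbitrary convex parameter sets. We call the best risk ratio that one estimator can guarantee for all targets the *price* of the unknown shift. Without noise the price is constant, since every parameter consistent with the data is near optimal for every loss. With Gaussian noise and a design of rank $n$, the same reasoning gives $O(n)$. The true worst-case prices are as follows.

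| Parameter sets | Losses | Upper bound | Lower bound |
|---|---|---|---|
| convex | all seminorms | $n^{2/3}$ | $n^{2/3}$ |
| convex | squared prediction error | $n^{2/3}$ | $n^{2/3-\epsilon}$ |
| $\ell_1$ balls | all seminorms | $n^{2/3}$ | $(n/\log n)^{2/3}$ |
| $\ell_p$ balls, $1<p\le2$ | all seminorms | $n^{2/(2+p)}$ | $n^{2/(2+p)}$ |
| Euclidean balls | squared prediction error | $n^{1/2}$ | $n^{1/2}$ |

The lesson is that an estimator meant for unknown targets should leave the parameter set, even though the set is known to contain the truth. On some sets, every estimator that stays inside loses a factor of order $n$. This includes constrained least squares and the posterior mean under any prior on the set. Dilating the constraint by the right amount attains every upper bound in the table.

### 1.1 Related work

**Known targets.** Lei et al. (2021) prove near minimaxity when the source and target matrices commute or the target has rank one. Pathak, Wainwright and Xiao (2024) and Liu et al. (2025) obtain constant factors on ellipsoids without these conditions. Donoho (1994) treats one linear functional over any convex set. Juditsky and Nemirovski (2018) treat intersections of ellipsoids up to logarithmic factors. All these estimators depend on the loss.

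**Estimators trained on the source alone.** Ge et al. (2023) show that maximum likelihood is optimal for every target in well-specified models when the sample is large. Ma, Pathak and Wainwright (2023) show that kernel ridge regression with a reduced penalty is minimax over a *class* of shifts with bounded density ratio. Wang (2023) exhibits two targets for which any single ridge penalty loses $n_S^{1/15}$ on one of them. We compare with the minimax risk of each individual target, and our lower bounds apply to all estimators.

**Simultaneous optimality.** The noiseless principle above is classical in optimal recovery (Micchelli and Rivlin, 1977). Donoho et al. (1995) carry it to Besov balls and norms at a logarithmic cost. Bickel and Ritov (2003) and Cai, Low and Zhao (2007) study conflicts between global losses and functionals in specific models. Undersmoothing to improve plug-in estimates is a known idea (Goldstein and Messer, 1992), including by enlarging an $\ell_1$ constraint (van der Laan, Benkeser and Cai, 2023). We know of no earlier $o(n)$ guarantee for all convex sets.

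**Constrained least squares.** This estimator can be suboptimal even in sample (Chatterjee, 2014). Kur, Putterman and Rakhlin (2023) show that its in-sample variance is of minimax order, so the fault lies in the bias. Our analysis uses the same division, for losses unrelated to the design.

## 2 Preliminary

**Notation and setup.** We observe
$$y_S=X_S\beta^*+z,\qquad z\sim\mathcal N(0,\sigma^2I).$$
The design $X_S\in\mathbb R^{n_S\times d}$ is fixed and has rank $n\ge1$, so $n\le\min(n_S,d)$. The parameter lies in a known compact convex set $\mathcal B\subset\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm. If $\mathcal B$ is the unit ball of a norm, that norm is $\|\cdot\|_{\mathcal B}$. The letters $c,C$ denote positive universal constants, and subscripts indicate any dependence.

A target $p_T$ with second-moment matrix $\Sigma_T$ has excess risk $\nu_T(\hat\beta-\beta^*)^2$, where $\nu_T(\beta)=\|\Sigma_T^{1/2}\beta\|$. We allow any seminorm $\nu$ in place of $\nu_T$. This includes mean absolute prediction error and the worst error over a family of targets.

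**Minimax risk and price.** Define
$$L(\hat\beta,\nu)=\sup_{\beta^*\in\mathcal B}\mathbb E\,\nu(\hat\beta-\beta^*)^2,\qquad R(\nu)=\inf_{\hat\beta}L(\hat\beta,\nu).$$
The infimum is over all estimators, which may depend on $\nu$. By Jensen's inequality, randomization does not help.

For $\rho\ge1$, an estimator is *$\rho$-competitive* for a family of seminorms if $L(\hat\beta,\nu)\le\rho R(\nu)$ for every member. Let $\mathrm{Price}$ be the infimum of the values of $\rho$ achievable for the family of all seminorms. Let $\mathrm{Price}_2\le\mathrm{Price}$ be the same quantity for the family of all $\nu_T$.

**The algorithm.** Fix a dilation factor $\tau\ge2$.

- Step 1: Choose a center
$$\beta_c\in\arg\min_{\beta\in\mathcal B}\ \mathbb E_z\,\mathrm{dist}^2(X_S\beta+z/\tau,\ X_S\mathcal B).$$
This step uses no labels. If $\mathcal B=-\mathcal B$, the objective is even and convex, and we take $\beta_c=0$.
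- Step 2: Run least squares over the dilated set:
$$\hat\beta_\tau\in\arg\min\{\|y_S-X_S\beta\|:\ \beta\in\beta_c+\tau(\mathcal B-\beta_c)\}.$$

Ties may be broken by any measurable rule. For symmetric $\mathcal B$, this is a single convex program and does not require $\sigma$. The degrees of freedom of the fit are
$$\mathrm{df}_\tau=\sup_{\beta^*\in\mathcal B}\sigma^{-2}\,\mathbb E\langle z,X_S\hat\beta_\tau\rangle\le n.$$

**Outline.** Section 3 gives the main upper bound, a matching lower bound, and sharper results for smooth sets. Section 4 treats approximation error. Section 5 treats model shift and proves that the exponent $2/3$ is needed for squared prediction error. Complete proofs are in the appendix.

## 3 Covariate shift with linear models

### 3.1 One estimator for all targets

**Warm-up: no dilation.** A two-point argument (Lemma A.1) shows that all $\beta,\beta'\in\mathcal B$ satisfy
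$$\nu(\beta-\beta')^2\le8R(\nu)\left(1+\sigma^{-2}\|X_S(\beta-\beta')\|^2\right).\tag{1}$$
Least squares over $\mathcal B$ has $\mathbb E\|X_S(\hat\beta-\beta^*)\|^2\le n\sigma^2$, so it is $8(n+1)$-competitive. Dilation improves this by a polynomial factor.

**Theorem 3.1 (Simultaneous near minimaxity).** *For every design, every compact convex $\mathcal B$, every $\tau\ge2$ and every seminorm $\nu$,*
$$L(\hat\beta_\tau,\nu)\le\Big(24\tau^2+40\,\frac{\mathrm{df}_\tau}{\tau}\Big)R(\nu).$$
*In particular, $\tau=2n^{1/3}$ gives $\mathrm{Price}\le116\,n^{2/3}$.*

The theorem assumes no relation between source and target, and the ambient dimension does not appear.

*Proof sketch.* Dilation leaves room to move the fit further in the direction of the signal. This forces the squared bias of the fitted values down to $\sigma^2\mathrm{df}_\tau/(\tau-1)$.

The fluctuation can still have squared length $n\sigma^2$, so we cannot apply (1) to it. Instead we use the law of $\hat\beta_\tau$, shrunk back into $\mathcal B$, as a prior in a second experiment. The part of the fluctuation that this experiment cannot recover is bounded by the minimax risk, whatever the loss. The part that it can recover has squared length at most $\sigma^2\mathrm{df}_\tau/\tau^2$, and (1) handles it. ∎

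### 3.2 A matching lower bound

**Theorem 3.2.** *Let $X_S=I_n$ and $\sigma=1$.*

*(a) There is a symmetric polytope $\mathcal B\subset\mathbb R^n$ with $\mathrm{Price}\ge c\,n^{2/3}$.*

*(b) For each $1\le\tau\le n^{1/3}$, there is a symmetric polytope $\mathcal B$ with the following property. If an estimator takes values in $\tau\mathcal B$ and is $\rho$-competitive for all rank-one $\Sigma_T$, then $\rho\ge c\,n/\tau$.*

The worst-case price is therefore $\Theta(n^{2/3})$. Part (b) shows that no method can reach it with a dilation of smaller order than $n^{1/3}$.

### 3.3 Smooth parameter sets

The same estimator does better when the boundary of $\mathcal B$ is smooth. For $1\le p\le2$ and $K\ge1$, call a norm ball *$(p,K)$-smooth* if
$$\tfrac12\big(\|u+w\|_{\mathcal B}+\|u-w\|_{\mathcal B}\big)\le1+K\|w\|_{\mathcal B}^p\quad\text{whenever }\|u\|_{\mathcal B}=1,\ \|w\|_{\mathcal B}\le1.$$
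By Clarkson's inequality, $\ell_p$ balls are $(p,1)$-smooth. Ellipsoids are $(2,1)$-smooth.

**Theorem 3.3.** *If $\mathcal B$ is $(p,K)$-smooth and $\tau\ge4$, then for every design and every seminorm,*
$$L(\hat\beta_\tau,\nu)\le\Big(24\tau^2+112K\,\frac{\mathrm{df}_\tau}{\tau^p}\Big)R(\nu).$$
*Taking $\tau=4(Kn)^{1/(2+p)}$ gives $\mathrm{Price}\le C(Kn)^{2/(2+p)}$.*

**Proposition 3.4.** *Let $X_S=I_n$, $\sigma=1$ and $n\ge3$. For $1<p\le2$, some $\ell_p$ ball has $\mathrm{Price}\ge c_p\,n^{2/(2+p)}$. Some $\ell_1$ ball has $\mathrm{Price}\ge c\,(n/\log n)^{2/3}$.*

### 3.4 Connection to ridge regression

On a Euclidean ball, $\hat\beta_\tau$ is ridge regression with a small, data-dependent penalty. Theorem 3.3 makes it $O(\sqrt n)$-competitive. In this case we can also find the price for each design.

**Theorem 3.5.** *Let $\mathcal B=\{\beta:\|\beta\|\le r\}$, and let $s_1,\dots,s_d$ be the eigenvalues of $r^2X_S^\top X_S/\sigma^2$. Put*
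$$\rho_*=\min\Big\{\rho\ge1:\ \sum_{i:\,s_i>\rho}\frac1{s_i}\le\rho\Big\}.$$
*Then $\rho_*/16\le\mathrm{Price}_2\le12\rho_*$. The upper bound is attained by least squares on the eigendirections with $s_i>\rho_*$.*

We always have $\rho_*\le\sqrt n$, with equality when all nonzero $s_i$ equal $\sqrt n$. So in the setting of Lei et al. (2021), knowing the target is worth at most a factor of order $\sqrt d$. For some designs it is worth that much against every estimator that uses only source data.

## 4 Covariate shift with approximation error

Suppose that $y_i=f^*(x_i)+z_i$, where $f^*$ lies in a compact convex subset $\mathcal F$ of a function space of any finite dimension. Running the algorithm on $\mathcal F$ gives a function $\hat f_\tau$, with no importance weights.

Consider any target under which $x$ and the functions in this space are square integrable. The best linear predictor of $f$ has coefficients $\beta_T(f)=\Sigma_T^\dagger\mathbb E_{p_T}[xf(x)]$.

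**Corollary 4.1.** *Take $\tau=2n_S^{1/3}$. For every such target, $\hat f_\tau$ is within a factor $116\,n_S^{2/3}$ of minimax for estimating $f^*$ in squared $L^2(p_T)$ error. The same holds for $\beta_T(\hat f_\tau)$ as an estimator of $\beta_T(f^*)$ under the loss $\nu_T^2$.*

*Proof.* Both $\|f\|_{L^2(p_T)}$ and $\nu_T(\beta_T(f))$ are seminorms of $f$. A competing estimate can be projected orthogonally onto the range of the corresponding linear map without increasing its loss. Hence Theorem 3.1 applies. ∎

## 5 Near minimax estimation with model shift

Now let
$$y_S=X_S(\beta_T^*+\delta)+z_S,\qquad y_T=X_T\beta_T^*+z_T,$$
with $\beta_T^*\in\mathcal B$ and $\delta\in\Delta$ for compact convex sets $\mathcal B,\Delta$. The labeled target sample may be empty. This is the model of Section 2 with parameter set $\mathcal B\times\Delta$ and a stacked design of rank at most $2d$. The loss ignores $\delta$, and risks now include a supremum over $\delta$. Theorem 3.1 gives the following.

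**Corollary 5.1.** *Dilated least squares over $\mathcal B\times\Delta$ estimates $\beta_T^*$ within a factor $116(2d)^{2/3}$ of the minimax risk, for all targets simultaneously.*

Theorem 3.2(a) uses one loss that is not quadratic. In view of Theorem 3.5, one might expect the exponent $1/2$ for squared prediction error over every convex set. The next theorem refutes this. It allows unlabeled target samples $X_U$, as well as predictors that are nonlinear in the test input.

**Theorem 5.2 (Lower bound for squared prediction error).** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $n\ge1$, $n_U\ge0$, $X_S=I_n$ and $\sigma=1$, with no target labels. There are symmetric polytopes $\mathcal B,\Delta\subset\mathbb R^n$ such that, if $\rho\ge1$ and a predictor $\hat f$ satisfies*
$$\sup_{\beta_T^*\in\mathcal B,\ \delta\in\Delta}\mathbb E\big(\hat f(x;y_S,X_U)-x^\top\beta_T^*\big)^2\le\rho\,R(\nu_T)$$
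*for every target $p_T=\mathcal N(0,I+ww^\top)$, then*
$$\rho\ge c_\epsilon\,n^{-\epsilon}\Big(\frac n{n_U+1}\Big)^{2/3}.$$
*Here $x$ and the $n_U$ rows of $X_U$ are independent draws from $p_T$.*

With $n_U=0$, this gives $\mathrm{Price}_2\ge c_\epsilon n^{2/3-\epsilon}$ for an instance of Section 2 with $d=2n$ and design $[\,I\ \ I\,]$.

*Proof sketch.* For $n_U=0$, we build two families of subsets of $[n]$. Each set has about $n^{2/3}$ elements. Any two sets from different families share only about $n^{1/3}$ elements. The signal is supported on a set from the first family, and the model shift on a set from the second.

The target direction $w$ is aligned with one of these two sets. An estimator that knows $w$ can tell which, and the small intersections let it ignore the other. We construct the families from polynomials over a finite field so that the data cannot distinguish the two cases. A learner then sees that its test input is correlated with the source labels, but cannot tell whether the cause is the signal or the shift. ∎

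**Remark 5.3 (Arbitrary targets).** Without an assumption on $p_T$, no finite number of unlabeled samples lowers the price. Indeed, take $p_T=(1-a)\delta_0+ap$, where $\delta_0$ is the point mass at zero. Both risks scale by $a$, and the unlabeled sample is all zeros with probability at least $(1-a)^{n_U}$. Letting $a\to0$ turns a $\rho$-competitive rule into a $\rho$-competitive rule that uses only source data.

## 6 Conclusion

For convex-constrained regression with a fixed design and Gaussian noise, the worst-case price of not knowing the loss is $\Theta(n^{2/3})$. Dilated least squares attains it, and the exponent is unchanged for squared prediction error. Smoothness of the parameter set lowers the exponent, down to $1/2$ for ellipsoids.

Two gaps remain. Our squared-error lower bound loses a factor $n^\epsilon$. We also have no upper bound matching Theorem 5.2 when $n_U$ grows polynomially in $n$.

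## A Omitted proofs for dilated least squares

Project the data onto the column space of $X_S$ and divide by $\sigma$. The discarded part is independent noise, so this changes neither the algorithm nor $R(\nu)$. The model becomes
$$y=A\beta^*+z,\qquad z\sim\gamma:=\mathcal N(0,I_n).$$
Fix $\nu$, and write $R=R(\nu)$ and $\Theta=A\mathcal B$.

The function $\theta\mapsto\frac12\mathbb E\,\mathrm{dist}^2(\theta+z/\tau,\Theta)$ is convex and coercive. Its gradient is $\theta-\mathbb E\,\Pi_\Theta(\theta+z/\tau)$, where $\Pi_\Theta$ is Euclidean projection. Its global minimizers therefore lie in $\Theta$, and $A\beta_c$ is one of them. Translate so that $\beta_c=0$, and write $\Pi=\Pi_{\tau\Theta}$. Then
$$0\in\mathcal B\subset\tau\mathcal B,\qquad\mathbb E\,\Pi(z)=0.\tag{2}$$

Let $v(y)=y-\Pi(y)$. We use two standard facts about projection onto a convex set:

- $\langle v(y),\theta'-\Pi(y)\rangle\le0$ for all $\theta'\in\tau\Theta$.
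- Each map $F\in\{\Pi,v\}$ is firmly nonexpansive, meaning $\|F(y)-F(y')\|^2\le\langle F(y)-F(y'),y-y'\rangle$.

Fix $\beta^*\in\mathcal B$, and put
$$\theta=A\beta^*,\qquad\hat\beta=\hat\beta_\tau,\qquad\hat\theta=A\hat\beta=\Pi(\theta+z),\qquad\mathbf b=\mathbb E\hat\theta-\theta.$$
Since $\Pi(\theta)=\theta$, firm nonexpansiveness gives
$$\|\hat\theta-\theta\|^2\le\langle z,\hat\theta-\theta\rangle\le\|z\|^2.$$
Hence $\mathbb E\|\hat\theta-\theta\|^2\le\mathrm{df}_\tau\le n$.

### A.1 General convex sets

**Lemma A.1.** *For $\beta,\beta'\in\mathcal B$, we have $\nu(\beta-\beta')^2\le8R\max\{1,\|A(\beta-\beta')\|^2\}$.*

*Proof.* This is the usual modulus-of-continuity bound (see Donoho, 1994). Suppose first that $\|A(\beta-\beta')\|\le1$. By Pinsker's inequality, the two data distributions are at total variation distance at most $1/2$. Every estimate $\tilde\beta$ satisfies
$$\nu(\tilde\beta-\beta)^2+\nu(\tilde\beta-\beta')^2\ge\tfrac12\nu(\beta-\beta')^2.$$
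Integrating against the minimum of the two densities gives $2R\ge\nu(\beta-\beta')^2/4$. In the remaining case, apply this bound to $\beta$ and the point $\beta+(\beta'-\beta)/\|A(\beta'-\beta)\|$ of $\mathcal B$. ∎

**Lemma A.2 (Dilation reduces bias).** $\|\mathbf b\|^2\le\mathrm{df}_\tau/(\tau-1)$.

*Proof.* We have $\mathbb Ev(\theta+z)=-\mathbf b$, and $\mathbb Ev(z)=0$ by (2). Jensen's inequality and firm nonexpansiveness give
$$\|\mathbf b\|^2\le\mathbb E\|v(\theta+z)-v(z)\|^2\le\mathbb E\langle v(\theta+z)-v(z),\theta\rangle=\mathbb E\langle v(y),\theta\rangle.$$
Since $\tau\theta\in\tau\Theta$, we have $\langle v(y),\tau\theta-\hat\theta\rangle\le0$. Therefore
$$(\tau-1)\langle v(y),\theta\rangle\le\langle v(y),\hat\theta-\theta\rangle=\langle z,\hat\theta-\theta\rangle-\|\hat\theta-\theta\|^2.$$
The right side has expectation at most $\mathrm{df}_\tau$. ∎

**Lemma A.3 (Fluctuations in every seminorm).**
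$$\mathbb E\,\nu(\hat\beta-\beta^*)^2\le\big(24\tau^2+16\|\mathbf b\|^2+16\,\mathrm{df}_\tau/\tau^2\big)R.$$

*Proof.* Let $z'\sim\gamma$ be independent of $z$, and set
$$y'=A(\hat\beta/\tau)+z',\qquad\bar\beta=\mathbb E[\hat\beta\mid y']\in\tau\mathcal B.$$
Then $y'$ is an observation from the original model with the random parameter $\hat\beta/\tau\in\mathcal B$.

For any estimator $\tilde\beta$, put $e=\nu(\hat\beta-\tau\tilde\beta(y'))$. Then $\mathbb Ee^2\le\tau^2L(\tilde\beta,\nu)$. The triangle inequality and Jensen's inequality give $\nu(\hat\beta-\bar\beta)\le e+\mathbb E[e\mid y']$. Taking the infimum over $\tilde\beta$,
$$\mathbb E\,\nu(\hat\beta-\bar\beta)^2\le4\tau^2R.\tag{3}$$

Next, $\psi=\hat\theta-\mathbb E\hat\theta$ is a centered 1-Lipschitz function of $z$. Gaussian concentration gives $\log\mathbb Ee^{\langle h,\psi\rangle}\le\|h\|^2/2$ for all $h$. By the variational formula for relative entropy, every law $Q$ of $z$ satisfies
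$$\langle h,\mathbb E_Q\psi\rangle\le\mathrm{KL}(Q\|\gamma)+\|h\|^2/2.$$
Taking $h=\mathbb E_Q\psi$ gives $\|\mathbb E_Q\psi\|^2\le2\,\mathrm{KL}(Q\|\gamma)$, as in Bobkov and Götze (1999). Apply this to the law of $z$ given $y'$ and average. With $I$ denoting mutual information,
$$\mathbb E\big\|\mathbb E[\psi\mid y']\big\|^2\le2I(z;y')\le2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(\hat\theta/\tau,I_n)\,\|\,\mathcal N(\mathbb E\hat\theta/\tau,I_n)\big)=\frac{\mathbb E\|\psi\|^2}{\tau^2}\le\frac{\mathrm{df}_\tau}{\tau^2}.$$

Now $A(\bar\beta-\beta^*)=\mathbf b+\mathbb E[\psi\mid y']$, and the second term has mean zero. Lemma A.1, applied to $\bar\beta/\tau$ and $\beta^*/\tau$, yields
$$\mathbb E\,\nu(\bar\beta-\beta^*)^2\le8R\big(\tau^2+\|\mathbf b\|^2+\mathrm{df}_\tau/\tau^2\big).\tag{4}$$
The risk is at most twice the sum of (3) and (4). ∎

*Proof of Theorem 3.1.* Combine Lemmas A.2 and A.3, using $\frac1{\tau-1}+\frac1{\tau^2}\le\frac5{2\tau}$ for $\tau\ge2$. ∎

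### A.2 Smooth sets

*Proof of Theorem 3.3.* Put $s=1/\tau\le1/4$. By Lemma A.3, it suffices to show that $\|\mathbf b\|^2\le6Ks^p\,\mathrm{df}_\tau$.

The function $\Phi(\theta')=\frac12\mathbb E\,\mathrm{dist}^2(\theta'+z,\tau\Theta)$ is even and convex, so it is minimized at zero. Its gradient is 1-Lipschitz and equals $-\mathbf b$ at $\theta$. Therefore
$$\Phi(0)\le\Phi(\theta+\mathbf b)\le\Phi(\theta)-\|\mathbf b\|^2/2.\tag{5}$$

Fix $z$. Write $\pi=\Pi(z)=\tau Au$ with $u\in\mathcal B$, and put $v=z-\pi$ and $w=s\beta^*$. Since $0\in\tau\Theta$, we have $\langle v,\pi\rangle\ge0$. We claim that there are numbers $e_\pm$ with $|e_\pm|\le2s$ such that
$$(1-e_\pm)u\pm w\in\mathcal B,\qquad(e_++e_-)\langle v,\pi\rangle\le6Ks^p\langle v,\pi\rangle.\tag{6}$$

If $\|u\|_{\mathcal B}<1$, optimality along the ray through $\pi$ gives $\langle v,\pi\rangle=0$. Then $e_\pm=s$ works.

If $\|u\|_{\mathcal B}=1$, put $a_\pm=\|u\pm w\|_{\mathcal B}-1\in[-s,s]$ and $e_\pm=a_\pm+2s^2$. Then $|e_\pm|\le3s/2$ and $1+a_\pm\ge3/4$, so
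$$\|(1-e_\pm)u\pm w\|_{\mathcal B}\le(1-e_\pm)(1+a_\pm)+|e_\pm|s=1-a_\pm^2-2s^2(1+a_\pm)+|e_\pm|s\le1.$$
Smoothness gives $e_++e_-\le2Ks^p+4s^2\le6Ks^p$. This proves (6).

By (6), $(1-e_\pm)\pi\pm\theta\in\tau\Theta$. Hence
$$\sum_\pm\mathrm{dist}^2(z\pm\theta,\tau\Theta)\le\sum_\pm\|v+e_\pm\pi\|^2\le2\|v\|^2+12Ks^p\big(\langle v,\pi\rangle+\|\pi\|^2\big).$$
The last bracket equals $\langle z,\Pi(z)\rangle$. Taking expectations gives $4\Phi(\theta)\le4\Phi(0)+12Ks^p\mathrm{df}_\tau$. Together with (5), this proves the bias bound. ∎

## B Omitted proofs for lower bounds with covariate shift

**Lemma B.1.** *Let $y=\beta+z$ with $z\sim\mathcal N(0,I_n)$, and let $\mathcal B$ be a norm ball. Take a prior supported on $\{\beta\in\mathcal B:\|\beta\|=r\}$, and put*
$$\mu=\mathbb E[\beta\mid y],\qquad\kappa^2=\mathbb E\max_{\beta'\in\mathcal B}\langle\mu,\beta'\rangle^2.$$
*Suppose that $\hat\beta$ is $\rho$-competitive for rank-one targets, and that $\mathbb E\|\hat\beta\|_{\mathcal B}^2\le\lambda^2$ at every parameter. Then*
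$$r^2\le\sqrt\rho\,r+\lambda\kappa.$$
*Consequently, $\mathrm{Price}\ge\frac19\min\{r,\ r^2/\kappa\}^2$.*

*Proof.* Fix $\beta$ in the support of the prior, and take $\Sigma_T=\beta\beta^\top$. The estimator $y$ shows that $R(\nu_T)\le r^2$. So at the parameter $\beta$ we have $\mathbb E\langle\beta,\hat\beta\rangle\ge r^2-\sqrt\rho\,r$. Averaging over the prior,
$$r^2-\sqrt\rho\,r\le\mathbb E\langle\mu,\hat\beta\rangle\le\kappa\lambda.$$
The zero estimator shows that $R(\|\cdot\|_{\mathcal B})\le1$. If $\hat\beta$ is $\rho$-competitive for all seminorms, we may therefore take $\lambda=\sqrt\rho+1\le2\sqrt\rho$. This gives $\sqrt\rho\ge r^2/(r+2\kappa)$. ∎

### B.1 A random polytope

**Lemma B.2.** *There is a universal $C_0\ge1$ such that, for $\sqrt n\le k\le n$, some symmetric polytope and prior satisfy $r^2=k$ and $\kappa\le C_0k^2/n$.*

*Proof.* Put $q=k/n$ and $N=\lceil e^{3k}\rceil$. Draw $\beta_1,\dots,\beta_N$ independently and uniformly from $\{\pm\sqrt q\}^n$. Use the uniform prior on this list, and let
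$$\mathcal B=\mathrm{conv}\{\pm\beta_j,\ \pm e_i/n:\ j\le N,\ i\le n\}.$$
It suffices to show that the average of $\kappa^2$ over the list is $O(q^2k^2)$. All expectations below include this average. The vertices $\pm e_i/n$ contribute at most $k/n^2\le q^2k^2$.

Let $\bar\mu_i(y)=\sqrt q\tanh(\sqrt q\,y_i)$. This is the posterior mean under the uniform prior on the whole cube. We compare it with $\mu$ by a soft-covering argument (Wyner, 1975). With $\Lambda_j(y)=e^{\langle\beta_j,y\rangle-k/2}$,
$$(\mu-\bar\mu)\,\frac1N\sum_j\Lambda_j=\frac1N\sum_j(\beta_j-\bar\mu)\Lambda_j.$$
The average $N^{-1}\sum_j\Lambda_j$ is the density of $y$ with respect to $\gamma$. For fixed $y$, the summands on the right are independent and centered, with norm at most $2\sqrt k\Lambda_j$. Also $\int\Lambda_j^2\,d\gamma=e^k$. Therefore
$$\mathbb E\|\mu-\bar\mu\|\le(4ke^k/N)^{1/2}\le2\sqrt k\,e^{-k}.$$
Since $\|\mu-\bar\mu\|\le2\sqrt k$ and $e^{-k}\le1/n\le q^2$, it follows that
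$$\mathbb E\max_j\langle\mu-\bar\mu,\beta_j\rangle^2\le4k^2e^{-k}\le4q^2k^2.$$

It remains to treat $\bar\mu$. By exchangeability, assume that $y=\beta_1+z$. Then $\mathbb E\|\bar\mu\|^2\le q^2\mathbb E\|y\|^2\le2q^2n$. Given $y$, each $\langle\bar\mu,\beta_j\rangle$ with $j\ge2$ is subgaussian with variance proxy $q\|\bar\mu\|^2$. Hence
$$\mathbb E\max_{j\ge2}\langle\bar\mu,\beta_j\rangle^2\le Cq^3n\log(2N)=O(q^2k^2).$$
Finally, $\langle\bar\mu,\beta_1\rangle$ has the law of $q\sum_i\tanh(q+\sqrt qz_i)$. Each hyperbolic tangent has mean in $[0,q]$ and variance at most $q$. The second moment is thus at most $q^2(k^2+k)$. ∎

*Proof of Theorem 3.2.* Since $\rho\ge1$, we may assume that $n$ is large. For (a), apply Lemmas B.1 and B.2 with $k=n^{2/3}$. For (b), take $k=n/(2C_0\tau)\ge\sqrt n$ and $\lambda=\tau$. Lemma B.1 gives $k\le\sqrt{\rho k}+k/2$, so $\rho\ge k/4$. ∎

### B.2 The $\ell_p$ balls

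*Proof of Proposition 3.4.* Again assume that $n$ is large. Take $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ coordinates. Independently in each block, set one uniformly chosen coordinate to $\pm\eta$ with a uniform sign. Set all other coordinates to zero. Let $\mathcal B$ be the $\ell_p$ ball of radius $\eta k^{1/p}$.

Then $r^2=\eta^2k$, and for $j$ in a block $B$,
$$|\mu_j|=\frac{\eta\,|\sinh(\eta y_j)|}{\sum_{i\in B}\cosh(\eta y_i)}\le\frac\eta m\,e^{\eta|y_j|}.$$
Let $p'\ge2$ be the conjugate exponent.

- If $p>1$, take $\eta=1$. Jensen's inequality gives $(\mathbb E\|\mu\|_{p'}^2)^{1/2}\le C_p\,\eta\,(km)^{1/p'}/m$.
- If $p=1$, take $\eta=(\log n)^{-1/2}$. The same bound holds, because $|y_j|\le\eta+|z_j|$ and
$$\mathbb E\max_je^{2\eta|z_j|}\le\big(n\,\mathbb Ee^{2\eta|z_1|\log n}\big)^{1/\log n}\le(2n)^{1/\log n}e^2\le C.$$

In both cases $\kappa\le C_p\eta^2k\,m^{-1/p}$. Lemma B.1 gives $\mathrm{Price}\ge c_p\min\{\eta^2k,\ m^{2/p}\}$. Choose $k=\lceil n^{2/(2+p)}\rceil$ for $p>1$, and $k=\lceil n^{2/3}(\log n)^{1/3}\rceil$ for $p=1$. ∎

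### B.3 The Euclidean ball

*Proof of Theorem 3.5.* After rotation and scaling, the model is $y_i=\sqrt{s_i}\,\beta_i+z_i$ with $\|\beta\|\le1$.

*Upper bound.* Let $H=\{i:s_i>\rho_*\}$. Estimate $\beta_i$ by $y_i/\sqrt{s_i}$ on $H$, and by zero elsewhere. The risk is
$$\nu_T(\beta_{H^c})^2+\sum_{i\in H}(\Sigma_T)_{ii}/s_i.$$
By Lemma A.1, the first term is at most $8\rho_*R(\nu_T)$.

For the second term, put independent uniform signs $\beta_i=\pm(\rho_*s_i)^{-1/2}$ on $H$, and zero elsewhere. This prior is supported in the ball. Each sign is observed at signal-to-noise ratio at most one. By the two-point bound, its expected posterior variance is at least $2\Pr(z_1>1)>1/4$. The posterior covariance is diagonal, so
$$R(\nu_T)\ge\frac1{4\rho_*}\sum_{i\in H}(\Sigma_T)_{ii}/s_i.$$
The total risk is at most $12\rho_*R(\nu_T)$.

*Lower bound.* We may assume that $\rho_*>1$. Fix $1\le\rho<\rho_*$, so that $\Lambda=\sum_{s_i>\rho}1/s_i>\rho$. Put independent uniform signs $\beta_i=\pm(\Lambda s_i)^{-1/2}$ on the coordinates with $s_i>\rho$, and zero elsewhere. Then $\|\beta\|=1$. The posterior mean is $\mu_i=|\beta_i|\tanh(y_i/\sqrt\Lambda)$, so $\mathbb E\|\mu\|^2\le2/\Lambda\le2/\rho$.

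For $\beta$ in the support, the target $\beta\beta^\top$ has minimax risk at most $\sum_{s_i>\rho}\beta_i^2/s_i\le1/\rho$. The target $I$ has minimax risk at most one. Arguing as in Lemma B.1, an $\alpha$-competitive estimator satisfies
$$1-\sqrt{\alpha/\rho}\le\mathbb E\langle\mu,\hat\beta\rangle\le2\sqrt{2\alpha/\rho}.$$
Hence $\alpha\ge\rho/16$. Let $\rho\uparrow\rho_*$. ∎

## C Omitted proof with model shift

We prove Theorem 5.2. The proof uses polynomials to obtain limited independence (Joffe, 1974) and compares mixtures by matching moments (Lepski, Nemirovski and Spokoiny, 1999). The recursion was suggested by the iterated $\ell_1$–$\ell_\infty$ norms of Figiel, Lindenstrauss and Milman (1977).

Put $M=n_U+1$ and $Q=(n/M)^{1/3}$. Since $\rho\ge1$, we may assume that $Q^2\ge n^\epsilon$ and that $n$ is large in terms of $\epsilon$. Set
$$D=\lceil1/\epsilon\rceil,\qquad t=8D^2.$$
Choose a prime $P\in[Q^{1/D},2Q^{1/D}]$, and put $b=P^D$ and $\eta=1/(20P)$. Then $n^{1/(2D^2)}\le P\le2n^{\epsilon/3}$. For large $n$,
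$$P>\max(t,4D),\qquad P^{t/2}\ge n^2,\qquad Q\le b\le2^DQ,\qquad b^2\le n.\tag{7}$$

### C.1 Two families of sets

Consider the tree of depth $D$ in which the children of each internal node are labeled by $\mathbb F_P^2$. It has $b^2$ leaves.

A random set of *type* $e\in\{0,1\}$ is generated as follows. At every internal node, independently draw a polynomial
$$f(s)=e\,s^t+c_{t-1}s^{t-1}+\dots+c_0$$
with independent uniform coefficients $c_j\in\mathbb F_P$. Keep the $P$ edges labeled $(s,f(s))$. The set consists of the leaves whose whole path from the root is kept. It has exactly $b$ elements.

**Lemma C.1.**

1. *A set of type 0 and a set of type 1 always share at most $t^D$ leaves.*
2. *For any set $I$ of at most $t$ leaves, the law of $U\cap I$ is the same for both types of $U$.*
3. *For independent $U,U'$ of any types, $\mathbb E\big(1+\frac1{2P}\big)^{|U\cap U'|}\le2$.*

*Proof.* For part 1, polynomials of different types differ by a polynomial of degree $t$. So at each node, at most $t$ edges are kept by both.

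For part 2, the set $U\cap I$ depends on the values of each polynomial at no more than $t$ fixed points. These values are independent and uniform for either type.

For part 3, $|U\cap U'|$ is the size of generation $D$ of a branching process with offspring number $Z=|\{s:f(s)=f'(s)\}|$. We have $Z\le P$, and pairwise independence gives $\mathbb EZ=1$ and $\mathbb EZ^2\le2$. For $0\le\lambda\le1/P$,
$$\mathbb E(1+\lambda)^Z\le\mathbb Ee^{\lambda Z}\le1+\lambda+2\lambda^2\le1+\lambda+2/P^2.$$
Iterate the generating function $D\le P/4$ times, starting from $\lambda=1/(2P)$. All iterates stay at most $1+1/P$. ∎

Take $J=\lfloor n/b^2\rfloor$ disjoint blocks of $b^2$ coordinates, and identify each block with the leaves. Let $a\in\{0,1\}^n$ be the indicator of independent type 0 sets, one in each block. Let $v$ be an independent indicator of type 1 sets. Put $k=Jb$. For all possible values,
$$\|a\|^2=\|v\|^2=k,\qquad0\le\langle a,v\rangle\le Jt^D.$$
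Define $\mathcal B=\eta\,\mathrm{conv}\{\pm a\}$ and $\Delta=\eta\,\mathrm{conv}\{\pm v\}$, taking hulls over all possible values.

We use the prior $\beta_T^*=\eta a$, $\delta=\eta v$, with two scenarios for the target direction:
$$\text{scenario 0: } w=\eta a/\sqrt M,\qquad\text{scenario 1: } w=\eta v/\sqrt M.$$

### C.2 The risk with a known target

**Lemma C.2.** *For every possible $w$ in either scenario, $R(\nu_T)\le\bar R:=3t^{2D}\eta^2k$.*

*Proof.* The linear map $\Gamma\beta=(\beta,\langle w,\beta\rangle)$ satisfies $\|\Gamma\beta\|=\nu_T(\beta)$. It suffices to estimate $\Gamma\beta_T^*$ and project onto the range of $\Gamma$.

Estimate the first component by zero, at a cost of at most $\eta^2k$. In scenario 0, estimate the second by $\langle w,y_S\rangle$, at cost $\|w\|^2+\langle w,\delta\rangle^2$. In scenario 1, estimate it by zero, at cost $\langle w,\beta_T^*\rangle^2$. Over all of $\mathcal B\times\Delta$, the total is at most
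$$\eta^2k+\eta^2k/M+\eta^4J^2t^{2D}/M.$$
By (7), $J\le n/b^2\le Mb$, so $J^2/M\le k$. ∎

### C.3 The two scenarios are indistinguishable

Write the test input $x_0$ and the unlabeled inputs $x_1,\dots,x_{n_U}$ as
$$x_j=\zeta_j+\xi_jw,\qquad\zeta_j\sim\mathcal N(0,I_n),\quad\xi_j\sim\mathcal N(0,1),$$
with all $\zeta_j,\xi_j$ independent. Put $\alpha=\|\xi\|/\sqrt M$.

**Lemma C.3.** *Given any $\xi$ with $0<\alpha\le4$, the laws of $(y_S,x_0,\dots,x_{n_U})$ in the two scenarios are at total variation distance at most $1/2$.*

*Proof.* Rotate the $M$ inputs by an orthogonal matrix whose first row is $\xi/\|\xi\|$. The first resulting vector is $\|\xi\|w$ plus standard noise, and the others are pure noise. So at coordinate $i$, the informative data are $Y_i\sim\mathcal N(\theta_i,I_2)$, where in scenario 0
$$\theta_i=\eta\,(\alpha a_i,\ a_i+v_i).$$
Scenario 1 exchanges $a$ and $v$. The blocks are independent, so we first consider one block.

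Put $h_\theta(Y)=e^{\langle\theta,Y\rangle-\|\theta\|^2/2}-1$. The likelihood ratio of scenario $e$ against pure noise is
$$\Lambda^e=\sum_I\Lambda_I^e,\qquad\Lambda_I^e=\mathbb E_\theta\prod_{i\in I}h_{\theta_i}(Y_i),$$
where $I$ ranges over subsets of the block. Terms with different $I$ are orthogonal under pure noise. By part 2 of Lemma C.1 and the independence of $a$ and $v$, we have $\Lambda_I^0=\Lambda_I^1$ whenever $|I|\le t$.

Let $\theta'$ be an independent copy of $\theta$, and let $O$ be the intersection of their supports. Since $0\le\langle\theta_i,\theta_i'\rangle\le20\eta^2=1/(20P^2)$,
$$\|\Lambda_I^e\|_{L^2}^2=\mathbb E\prod_{i\in I}\big(e^{\langle\theta_i,\theta_i'\rangle}-1\big)\le(10P^2)^{-|I|}\Pr(I\subset O).$$
Summing over the sets with more than $t$ elements gives
$$\sum_{|I|>t}\|\Lambda_I^e\|_{L^2}^2\le P^{-t}\,\mathbb E\Big(1+\frac1{10P}\Big)^{|O|}.$$
The set $O$ is a union of four intersections of the kind in part 3 of Lemma C.1. Also $(1+\frac1{10P})^4\le1+\frac1{2P}$. By Hölder's inequality, the last expectation is at most 2.

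The total variation distance in one block is therefore at most $\frac12\|\Lambda^0-\Lambda^1\|_{L^2}\le\sqrt2P^{-t/2}$. Summing over $J\le n$ blocks and using (7) gives at most $\sqrt2/n\le1/2$. ∎

*Proof of Theorem 5.2.* Put $G=\eta^2k/\sqrt M$. In scenario 0,
$$x_0^\top\beta_T^*=\xi_0G+\eta\langle\zeta_0,a\rangle,$$
and the last term has second moment $\eta^2k\le\bar R$. In scenario 1,
$$\mathbb E(x_0^\top\beta_T^*)^2\le\eta^2k+\eta^4J^2t^{2D}/M\le\bar R.$$
Write $\hat f=\hat f(x_0;y_S,X_U)$, and let $\mathbb E_e$ denote expectation in scenario $e$. The assumed guarantee, Lemma C.2 and $\rho\ge1$ give
$$\mathbb E_0(\hat f-\xi_0G)^2+\mathbb E_1\hat f^2\le8\rho\bar R.\tag{8}$$

Now condition on $\xi$ with $0<\alpha\le4$. We have $(\hat f-\xi_0G)^2+\hat f^2\ge\xi_0^2G^2/2$ pointwise. By Lemma C.3,
$$\mathbb E_0[(\hat f-\xi_0G)^2\mid\xi]+\mathbb E_1[\hat f^2\mid\xi]\ge\xi_0^2G^2/4.$$
Markov's inequality gives $\Pr(\alpha>4)\le1/16$. By Cauchy–Schwarz, $\mathbb E[\xi_0^2\mathbf 1_{\alpha\le4}]\ge1-\sqrt{3/16}>1/2$. So the left side of (8) is at least $G^2/8$, and
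$$\rho\ge\frac{G^2}{64\bar R}=\frac{\eta^2k}{192\,t^{2D}M}.$$
Finally, $k\ge n/(2b)$ gives $k/M\ge Q^2/2^{D+1}$, and $\eta^2\ge n^{-\epsilon}/1600$. Since $D$ and $t$ depend only on $\epsilon$, we conclude that $\rho\ge c_\epsilon n^{-\epsilon}Q^2$. ∎
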